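\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of posterior concentration in a sparse stochastic
block model with two communities of unknown sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
For the stochastic block model with two communities of unknown sizes, Kleijn and van~Waaij used likelihood-ratio tests to obtain two posterior concentration inequalities, and from those, confidence sets at finite graph sizes. We show (1) that both inequalities follow without tests, and with smaller error terms, from the inequality of arithmetic and geometric means and a single binomial sum; (2) that the same starting point gives exact recovery by the posterior down to the threshold constant of the planted bi-section model.
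\end{abstract}

\section{Communities and posteriors in sparse graphs}
\label{sec:intro}

In a stochastic block model \citep{Holland83} with two communities, a hidden partition of $n$ vertices governs a random graph: two vertices are joined with probability $p$ if they lie on the same side and with probability $q$ otherwise. \citet{KvW21} place the uniform prior on all such partitions, whatever the sizes of the two sides, and ask how much posterior mass can be expected at or near the true one. Their main result is a pair of lower bounds for that mass (their theorems~4.1 and~4.4), from which they derive conditions for recovery and the coverage of credible sets. The purpose of this paper is to give a simpler proof of both bounds.

Subsection~\ref{sub:earlier} reviews the existing proof and the origin of the ideas used here. Subsection~\ref{sub:results} lists our conclusions. All numbering and comparisons refer to the 2021 preprint of \citet{KvW21}; we have not compared the text of the 2025 journal version.

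\subsection{Posterior concentration with and without tests}
\label{sub:earlier}

The existing proof starts from a general inequality that bounds expected posterior mass by the errors of a test \citep[lemma~2.2]{Kleijn21}. A likelihood-ratio test is set up against each wrong partition, its errors are bounded by a Hellinger affinity, and that affinity is calculated from the moment-generating functions of two binomial edge counts. The tests are then combined, and the resulting series is estimated separately for each theorem. The related papers \citep{KvW18,vWK20,vWK21} also proceed by testing, and we know of no other proof of the two bounds.

The tools that replace this construction are standard. Keeping only two terms in the denominator of a posterior probability, and then summing expectations, is the approach of \citet{Rossell18} to model selection. Square roots of likelihood ratios take the place of tests in \citep{Walker04,Walker07}, and \citet[section~2]{Birge14} treats countable models directly with Hellinger affinities. Comparison of harmonic and geometric means is familiar from bounds for classification errors (see \citealp{Taneja11}), and coding theorists analyse a draw from the posterior under the name of likelihood decoding (see \citealp{Merhav15}). Our summation uses the exponential weighting of \citet{Chernoff52}. From \citet{KvW21} we retain the form of the affinity, which is derived again below, and the idea of using $n-k\geq n/2$ to reach a binomial sum.

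As for thresholds, let $p=a\log(n)/n$ and $q=b\log(n)/n$ with constants $a>b>0$. With equal community sizes, exact recovery is possible when $(\sqrt a-\sqrt b)^2>2$ and impossible when $(\sqrt a-\sqrt b)^2<2$ \citep{Abbe16,Mossel16}. Semi-definite programming attains the same threshold when the sizes are unknown \citep[theorem~3]{Hajek16}, and \citet{Zhuo18} obtain exact recovery under an optimal condition for a different Bayesian formulation of the block model. The sufficient condition of \citet{KvW21} has the constant $4$ in place of $2$.

\subsection{One inequality for recovery and coverage}
\label{sub:results}

The whole argument is contained in proposition~\ref{prop:main}, a tail bound with one free parameter. Two choices for that parameter give,
\begin{itemize}
\item[(i.)] the bound for the posterior mass of the true community assignment (see theorem~\ref{thm:exact});
\item[(ii.)] the bound for the posterior mass of Hamming balls around it, with one factor removed from the error term (see theorem~\ref{thm:almost}).
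\end{itemize}
In addition,
\begin{itemize}
\item[(iii.)] the finite-sample coverage of credible sets and their enlargements follows by Markov's inequality (see proposition~\ref{prop:coverage});
\item[(iv.)] a more careful summation, not needed for (i.)--(iii.), lowers the constant $4$ to $2$ (see proposition~\ref{prop:sharp}).
\end{itemize}
None of the proofs relies on a result from the papers cited above.

\section{The two-community model}
\label{sec:model}

Fix $n\geq1$ and $p,q\in[0,1]$. The vectors $\theta\in\{0,1\}^n$ and $1-\theta$ describe the same partition, so the space $\Theta_n$ of \emph{community assignments} consists of one vector from each such pair. It does not matter which one, and a community may be empty. Under $P_\theta$, the graph $X^n=(X_{ij})_{i<j}$ has independent Bernoulli entries with means,
\[
  Q_{ij}(\theta)=\begin{cases}p,&\text{if }\theta_i=\theta_j,\\
  q,&\text{if }\theta_i\neq\theta_j.\end{cases}
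\]
We write $f_\theta(x)=P_\theta(X^n=x)$, and $P_\theta Y$ for the expectation of $Y$. The prior is uniform, so the posterior is,
\[
  \Pi(S\,|\,x)=\sum_{\eta\in S}f_\eta(x)\Bigm/\sum_{\eta\in\Theta_n}f_\eta(x),
  \qquad S\subset\Theta_n,
\]
for every graph $x$ at which the denominator is positive.

Given the true assignment $\theta$ and any $\eta\in\Theta_n$, let $A_\eta$ be the smaller of the sets $\{i:\eta_i\neq\theta_i\}$ and $\{i:\eta_i=\theta_i\}$ (either one, in case of a tie). Hamming distance up to exchange of labels, and its balls, are given by,
\[
  k(\theta,\eta)=|A_\eta|\leq n/2,\qquad
  B(\theta,r)=\{\eta\in\Theta_n:k(\theta,\eta)\leq r\}.
\]
Switching the labels of $\theta$ on $A_\eta$ produces $\eta$ or $1-\eta$. Hence the map $\eta\mapsto A_\eta$ is injective, and $B(\theta,0)=\{\theta\}$.

\begin{definition}
Let $p=p_n$, $q=q_n$ and $\theta=\theta_n$ depend on $n$. The posterior \emph{recovers $\theta_n$ almost-exactly with error rate $k_n$} if $P_{\theta_n}\Pi(B(\theta_n,k_n)\,|\,X^n)\to1$. It \emph{recovers $\theta_n$ exactly} if this holds with $k_n=0$.
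\end{definition}

The edge probabilities enter the bounds only through,
\[
  \rho=\rho(p,q)=\sqrt{pq}+\sqrt{(1-p)(1-q)},\qquad z=\rho^{n/2}.
\]
Since $2(1-\rho)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$, we have,
\begin{equation}
  \label{eq:rho}
  0\leq\rho\leq\exp\bigl(-\tfrac12(\sqrt p-\sqrt q)^2\bigr)\leq1.
\end{equation}

\section{Posterior concentration}
\label{sec:concentration}

\begin{proposition}
\label{prop:main}
Let $n\geq1$, $p,q\in[0,1]$ and $\theta\in\Theta_n$. Then,
\begin{itemize}
\item[(1.)] for every $\eta\neq\theta$, with $k=k(\theta,\eta)$,
\begin{equation}
  \label{eq:point}
  P_\theta\Pi(\{\eta\}\,|\,X^n)\leq\tfrac12\rho^{k(n-k)};
\end{equation}
\item[(2.)] for all real $r\geq0$ and $t\geq1$,
\begin{equation}
  \label{eq:tail}
  P_\theta\Pi\bigl(\Theta_n\setminus B(\theta,r)\bigm|X^n\bigr)
  \leq\tfrac12\,t^{-r}\bigl(e^{ntz}-1\bigr).
\end{equation}
\end{itemize}
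\end{proposition}
\begin{proof}
The denominator of the posterior is at least $f_\theta+f_\eta\geq2\sqrt{f_\theta f_\eta}$. Summing over the graphs $x$ with $f_\theta(x)f_\eta(x)>0$, the only ones that contribute, and using independence of the edges,
\[
  P_\theta\Pi(\{\eta\}\,|\,X^n)
  =\sum_x f_\theta(x)\,\Pi(\{\eta\}\,|\,x)
  \leq\frac12\sum_x\sqrt{f_\theta(x)f_\eta(x)}
  =\frac12\prod_{i<j}\rho\bigl(Q_{ij}(\theta),Q_{ij}(\eta)\bigr).
\]
The $k(n-k)$ pairs with exactly one vertex in $A_\eta$ have edge probability $p$ under one assignment and $q$ under the other, so each contributes a factor $\rho$. All other pairs keep their edge probability and contribute a factor $1$. This proves (\ref{eq:point}).

If $r<k\leq n/2$, then $\rho^{k(n-k)}\leq z^k\leq t^{-r}(tz)^k$. The sets $A_\eta$ with $\eta\notin B(\theta,r)$ are distinct and non-empty, so the left-hand side of (\ref{eq:tail}) is at most,
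\[
  \tfrac12\,t^{-r}\sum_{\emptyset\neq A\subset\{1,\ldots,n\}}(tz)^{|A|}
  =\tfrac12\,t^{-r}\bigl((1+tz)^n-1\bigr)
  \leq\tfrac12\,t^{-r}\bigl(e^{ntz}-1\bigr).\qedhere
\]
\end{proof}

\begin{remark}
For an arbitrary prior mass function $\pi>0$, apply the first step to $\pi(\theta)f_\theta+\pi(\eta)f_\eta$. The right-hand side of (\ref{eq:point}) is then multiplied by $(\pi(\eta)/\pi(\theta))^{1/2}$. Summation over $\eta$ gives the bound for general priors in \citet[proposition~3.1]{KvW21}, improved by a factor $1/2$.
\end{remark}

\section{Recovery of community assignments}
\label{sec:recovery}

Subsections~\ref{sub:exact} and~\ref{sub:almost} obtain the two main inequalities by substitution in (\ref{eq:tail}). Subsection~\ref{sub:sharp} is a supplement on the threshold constant.

\subsection{Exact recovery}
\label{sub:exact}

\begin{theorem}[cf.\ Kleijn and van Waaij, 2021, theorem 4.1]
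\label{thm:exact}
For all $n\geq1$, $p,q\in[0,1]$ and $\theta\in\Theta_n$,
\begin{equation}
  \label{eq:exact}
  P_\theta\Pi(\{\theta\}\,|\,X^n)\geq1-\tfrac12(e^{nz}-1)
  \geq1-\frac n2\,\rho^{n/2}\,e^{n\rho^{n/2}}.
\end{equation}
In particular, $n\rho(p_n,q_n)^{n/2}\to0$ suffices for exact recovery.
\end{theorem}
\begin{proof}
Take $r=0$ and $t=1$ in (\ref{eq:tail}), and use $e^u-1\leq ue^u$.
\end{proof}

\begin{corollary}
\label{cor:exact}
With $p_n=a_n\log(n)/n$ and $q_n=b_n\log(n)/n$, the posterior recovers $\theta_n$ exactly whenever,
\begin{equation}
  \label{eq:four}
  \bigl((\sqrt{a_n}-\sqrt{b_n})^2-4\bigr)\log(n)\to\infty.
\end{equation}
\end{corollary}
\begin{proof}
By (\ref{eq:rho}), $nz\leq\exp\bigl((1-\frac14(\sqrt{a_n}-\sqrt{b_n})^2)\log(n)\bigr)\to0$.
\end{proof}

\subsection{Almost-exact recovery}
\label{sub:almost}

\begin{theorem}[cf.\ Kleijn and van Waaij, 2021, theorem 4.4]
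\label{thm:almost}
Let $n\geq1$, $p,q\in[0,1]$, $\theta\in\Theta_n$, $0<\varepsilon<1/2$ and $k_n\geq\varepsilon n$. If $w=(e/\varepsilon)\rho^{n/2}<1$, then,
\begin{equation}
  \label{eq:almost}
  P_\theta\Pi\bigl(B(\theta,k_n)\bigm|X^n\bigr)
  \geq1-\tfrac12w^{\varepsilon n}
  \geq1-\tfrac12w^{\varepsilon n}(1-w)^{-1}.
\end{equation}
\end{theorem}
\begin{proof}
If $z=0$, the right-hand side of (\ref{eq:tail}) vanishes. Otherwise take $r=\varepsilon n$ and $t=\varepsilon/z=e/w>1$, so that it is at most $\frac12(w/e)^{\varepsilon n}e^{\varepsilon n}=\frac12w^{\varepsilon n}$.
\end{proof}

The last expressions in (\ref{eq:exact}) and (\ref{eq:almost}) are precisely the bounds of \citet{KvW21}. The requirement $w<1$ is implicit in their statement and loses nothing: their lower bound is undefined for $w=1$ and exceeds one for $w>1$.

\begin{corollary}
\label{cor:almost}
With $p_n=c_n/n$, $q_n=d_n/n$ and $0<\varepsilon_n<1/2$, the posterior recovers $\theta_n$ almost-exactly with any error rate $k_n\geq\varepsilon_nn$ whenever,
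\begin{equation}
  \label{eq:KS}
  \varepsilon_nn\Bigl(\log(\varepsilon_n)
  +\tfrac14(\sqrt{c_n}-\sqrt{d_n})^2-1\Bigr)\to\infty.
\end{equation}
\end{corollary}
\begin{proof}
Call the left-hand side $L_n$. By (\ref{eq:rho}), $w^{\varepsilon_nn}\leq e^{-L_n}\to0$. In particular $w<1$ for large $n$, and theorem~\ref{thm:almost} applies.
\end{proof}

Corollaries~\ref{cor:exact} and~\ref{cor:almost} contain corollary~4.2 and proposition~4.5 of \citet{KvW21}, respectively.

\subsection{The threshold constant}
\label{sub:sharp}

Kleijn and van~Waaij ask whether their conditions are necessary, and suggest that the constant $4$ in (\ref{eq:four}) may reflect the unknown community sizes. In fact it comes from the estimate $n-k\geq n/2$, which is wasteful for small $k$.

\begin{proposition}
\label{prop:sharp}
Let $m\geq1$ be an integer such that $\delta=2e\,(n\rho^n/m)^{1/2}<1$. Then for every $\theta\in\Theta_n$,
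\[
  P_\theta\Pi\bigl(\{\eta:k(\theta,\eta)\geq m\}\bigm|X^n\bigr)
  \leq\tfrac12\,\delta^m(1-\delta)^{-1}.
\]
Consequently, corollary~\ref{cor:exact} remains true with $2$ in place of $4$.
\end{proposition}
\begin{proof}
Put $\mu=n\rho^n/m<1$. For $m\leq k\leq n/2$ and $s=k/n$, we have $\rho^n\leq\mu s$ and $s^{-s}\leq e^{1/e}<2$, so that,
\[
  \rho^{n-k}\leq(\mu s)^{1-s}\leq2s\sqrt\mu.
\]
At most $\binom nk\leq(e/s)^k$ assignments lie at distance $k$ from $\theta$. By (\ref{eq:point}) their total expected posterior mass is at most $\frac12\delta^k$, and we sum over $k\geq m$. For the last assertion take $m=1$ and note that, by (\ref{eq:rho}),
\[
  n\rho^n\leq\exp\Bigl(-\tfrac12\bigl((\sqrt{a_n}-\sqrt{b_n})^2-2\bigr)\log(n)\Bigr).
  \qedhere
\]
\end{proof}

The sum estimated here is the one that bounds the probability of disconnection of an Erd\H os-R\'enyi graph with edge probability $1-\rho$. Since the model includes equal community sizes, the impossibility result quoted in subsection~\ref{sub:earlier} shows that the constant $2$ cannot be lowered.

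\section{Uncertainty quantification}
\label{sec:uq}

It remains to pass from posterior mass to coverage, as in propositions~5.4 and~5.7 of \citet{KvW21}.

\begin{definition}
For $0\leq\gamma<1$, a \emph{credible set of level $1-\gamma$} is a map $x\mapsto D(x)\subset\Theta_n$ with $\Pi(D(x)\,|\,x)\geq1-\gamma$ wherever the posterior is defined. Its \emph{$r$-enlargement} is $C_r(x)=\bigcup_{\eta\in D(x)}B(\eta,r)$.
\end{definition}

\begin{proposition}
\label{prop:coverage}
For every $\theta\in\Theta_n$ and every credible set $D$ of level $1-\gamma$,
\[
  P_\theta\bigl(\theta\in D(X^n)\bigr)
  \geq1-\frac{n}{2(1-\gamma)}\,\rho^{n/2}\,e^{n\rho^{n/2}}.
\]
Moreover, with $\varepsilon$ and $w<1$ as in theorem~\ref{thm:almost},
\[
  P_\theta\bigl(\theta\in C_{\lceil\varepsilon n\rceil}(X^n)\bigr)
  \geq1-\frac{w^{\varepsilon n}}{2(1-\gamma)}.
\]
\end{proposition}
\begin{proof}
If $\theta\notin C_r(X^n)$, then $\Theta_n\setminus B(\theta,r)$ contains $D(X^n)$ and so has posterior mass at least $1-\gamma$. By Markov's inequality,
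\[
  P_\theta\bigl(\theta\notin C_r(X^n)\bigr)
  \leq(1-\gamma)^{-1}P_\theta\Pi\bigl(\Theta_n\setminus B(\theta,r)\bigm|X^n\bigr).
\]
Apply theorem~\ref{thm:exact} for $r=0$ and theorem~\ref{thm:almost} for $r=\lceil\varepsilon n\rceil$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

In the earlier proof, tests serve to connect the posterior with the Hellinger affinity. When the true parameter has positive prior mass, its likelihood is already a term in the denominator of the posterior, and $u+v\geq2\sqrt{uv}$ makes that connection in one step. This removes the general testing inequality, the pairwise tests with their error bounds, and their combination. Evaluating the affinity edge by edge removes the explicit likelihood ratio, the two binomial counts and their moment-generating functions, and it covers edge probabilities $0$ and $1$ without separate treatment. Finally, the parameter $t$ lets one sum serve both theorems, so neither needs an estimate for binomial coefficients or a geometric series. The factor $(1-w)^{-1}$, which came from that series, disappears with it.

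The direct argument also accounts for the factor $1/2$ in both theorems. In the 2021 proof of theorem~4.1, that factor arises from extending the sum over distances beyond $n/2$. There the estimate $n-k\geq n/2$ fails, and the lemma invoked for the final step (lemma~C.2 of that paper) does not supply the factor. In (\ref{eq:point}) it is present before any summation, so the constants stated by Kleijn and van~Waaij are confirmed.

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2016)]{Abbe16}
Abbe, E., A.~S. Bandeira and G.~Hall (2016). Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory} 62, 471--487.

\bibitem[Birg\'e(2014)]{Birge14}
Birg\'e, L. (2014). About the non-asymptotic behaviour of Bayes estimators. arXiv:1402.3695.

\bibitem[Chernoff(1952)]{Chernoff52}
Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 493--507.

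\bibitem[Hajek et~al.(2016)]{Hajek16}
Hajek, B., Y.~Wu and J.~Xu (2016). Achieving exact cluster recovery threshold via semidefinite programming: extensions. \emph{IEEE Trans. Inform. Theory} 62, 5918--5937. arXiv:1502.07738.

\bibitem[Holland et~al.(1983)]{Holland83}
Holland, P.~W., K.~B. Laskey and S.~Leinhardt (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5, 109--137.

\bibitem[Kleijn(2021)]{Kleijn21}
Kleijn, B.~J.~K. (2021). Frequentist validity of Bayesian limits. \emph{Ann. Statist.} 49, 182--202.

\bibitem[Kleijn and van~Waaij(2018)]{KvW18}
Kleijn, B.~J.~K. and J.~van Waaij (2018). Recovery, detection and confidence sets of communities in a sparse stochastic block model. arXiv:1810.09533.

\bibitem[Kleijn and van~Waaij(2021)]{KvW21}
Kleijn, B.~J.~K. and J.~van Waaij (2021). Confidence sets in a sparse stochastic block model with two communities of unknown sizes. arXiv:2108.07078. Journal version: \emph{Electron. J. Stat.} 19 (2025), 5147--5170.

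\bibitem[Merhav(2015)]{Merhav15}
Merhav, N. (2015). The generalized stochastic likelihood decoder: random coding and expurgated bounds. arXiv:1512.01780.

\bibitem[Mossel et~al.(2016)]{Mossel16}
Mossel, E., J.~Neeman and A.~Sly (2016). Consistency thresholds for the planted bisection model. \emph{Electron. J. Probab.} 21.

\bibitem[Rossell(2018)]{Rossell18}
Rossell, D. (2018). Concentration of posterior probabilities and normalized $L_0$ criteria in regression. arXiv:1806.04071.

\bibitem[Taneja(2011)]{Taneja11}
Taneja, I.~J. (2011). Upper bounds on the probability of error in terms of mean divergence measures. arXiv:1103.5219.

\bibitem[van~Waaij and Kleijn(2020)]{vWK20}
van Waaij, J. and B.~J.~K. Kleijn (2020). Uncertainty quantification in the stochastic block model with an unknown number of classes. arXiv:2005.01362.

\bibitem[van~Waaij and Kleijn(2021)]{vWK21}
van Waaij, J. and B.~J.~K. Kleijn (2021). Uncertainty quantification and testing in a stochastic block model with two unequal communities. arXiv:2105.08478.

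\bibitem[Walker(2004)]{Walker04}
Walker, S.~G. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2028--2043.

\bibitem[Walker et~al.(2007)]{Walker07}
Walker, S.~G., A.~Lijoi and I.~Pr\"unster (2007). On rates of convergence for posterior distributions in infinite-dimensional models. \emph{Ann. Statist.} 35, 738--746.

\bibitem[Zhuo and Gao(2018)]{Zhuo18}
Zhuo, B. and C.~Gao (2018). Mixing time of Metropolis-Hastings for Bayesian community detection. arXiv:1811.02612.

\end{thebibliography}

\end{document}
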